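# The Resolution Limit of One Pass Late Fusion Multi-view Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

One pass late fusion multi-view clustering (OP-LFMVC) learns the cluster labels and the alignment of the base partitions together, using orthonormal centroids. We ask whether its global optimum recovers the true classes when the errors of the views average out, as they do for many conditionally independent views. The number $k$ of classes is fixed, and neither a class nor the signal vanishes. Let $\kappa$ bound the ratio of the largest to the smallest canonical correlation between each view and the classes. We prove that the classes are recovered if $\kappa<1+\sqrt2$, and that this constant is optimal for every $k$ and all class proportions. With equal classes, one cluster can absorb $s\ge2$ classes if $\kappa>1+\sqrt s$ and cannot if $\kappa<1+\sqrt s$. For hard base partitions, the sharp threshold on per-class precision and recall is $1/\sqrt2$. With equal classes and uniform label noise, the optimum jumps from the truth to a single cluster at base accuracy $1/\sqrt k$. In contrast, the two pass method, solved exactly, recovers the classes for every finite $\kappa$, and so does a normalized one pass objective.

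## 1. Introduction

Multi-view clustering (MVC) combines several descriptions of the same samples, in the hope that their errors cancel. Late fusion methods first summarize each view by a base partition matrix. They can be divided by how they produce labels. Two pass methods learn a continuous consensus and then apply k-means to it (Wang et al., 2019). One pass methods optimize the labels directly. The OP-LFMVC algorithm of Liu et al. (2021) writes the consensus as a label matrix times a centroid matrix, and requires the latter to be orthogonal so that the objective is bounded.

This constraint has a side effect. Distinct clusters must use orthogonal centroids even when their classes look alike, so giving two classes the same centroid may score better than separating them. Such a preference is a bias, and further views need not remove it. This raises a basic question: *how good must independent views be for the one pass optimum to recover the classes?*

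We answer it in the regime where the errors of the views average out, with $k$ fixed and with class proportions and signal bounded away from zero.

- The optimum recovers the classes when the condition number $\kappa$ of the views is below $1+\sqrt2$. The guarantee has a finite-sample form, and the constant is sharp for every $k$ and all class proportions.
- With equal classes, the largest number of classes that one cluster can absorb increases at exactly $\kappa=1+\sqrt2,\,1+\sqrt3,\,1+\sqrt4,\dots$
- For equal classes and balanced hard base partitions of accuracy $a$, we determine the worst limiting accuracy over all $k$. It is less than $a$, and equals $a^2$ when $1/a^2$ is an integer. Fusing many independent views can thus be worse than using any one of them.
- Neither the exactly solved two pass method nor a normalized one pass objective has such a limit on views of full rank.

The main tool is an inequality for the nuclear norm. It shows that, at a given condition number, splitting a cluster gains at least as much as in the worst instance with no other clusters.

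## 2. Related Work

We recall the two late fusion objectives and then the closest theory. Throughout, $\|\cdot\|_*$ is the nuclear norm and $\|\cdot\|$ is the Euclidean or operator norm.

### 2.1. Late Fusion Multi-view Clustering

The input consists of $H_1,\dots,H_m\in\mathbb R^{n\times k}$ with orthonormal columns, where $k\ge2$. The two pass criterion of Wang et al. (2019), in its unregularized form, maximizes $\mathrm{Tr}(H^\top\sum_p\beta_pH_pW_p)$. Here $H^\top H=I_k$, each $W_p$ is orthogonal, and $\beta\ge0$ is a unit vector. OP-LFMVC solves

$$\max_{Y,C,\{W_p\},\beta}\ \mathrm{Tr}\Big(C^\top Y^\top\sum\nolimits_p\beta_pH_pW_p\Big)\quad\text{s.t. } C^\top C=I_k, \tag{1}$$

with the same constraints on $W_p$ and $\beta$. The label matrix $Y\in\{0,1\}^{n\times k}$ has a single one in each row.

Maximizing over the rotations and the weights, and rescaling to $[0,1]$, turns the two criteria into

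$$\Psi(H)=\Big(\frac1{mk^2}\sum_p\|H_p^\top H\|_*^2\Big)^{1/2},\qquad \Phi(Y)=\Big(\frac1{mnk}\sum_p\|H_p^\top Y\|_*^2\Big)^{1/2}.$$

We write $\hat Y$ for any maximizer of $\Phi$. Liu et al. (2021) study convergence and generalization, and Du et al. (2025) give sharper generalization bounds for late fusion. These results concern objective values. They do not say whether the optimizer is close to the classes.

### 2.2. Consensus Clustering and Spectral Rotation

Convergence of a consensus to the truth is known for plurality voting and mean partitions under suitable noise models (Topchy et al., 2004; Jain, 2018). Zhou et al. (2023) give statistical guarantees for aggregation through association matrices. These analyses do not cover the alignment by rotations in Eq. (1).

For $m=1$, Eq. (1) is the spectral rotation objective of Yu & Shi (2003) without row normalization. Chen et al. (2017) use a scaled label matrix in spectral rotation. Zhang & Li (2023) show that the scaled objective is within a constant factor of the k-means objective, and that it can miss the optimal graph cut. We know of no earlier sharp recovery threshold for the unscaled objective. The term *resolution limit* is borrowed from Fortunato & Barthélemy (2007), who showed that modularity merges small communities.

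## 3. OP-LFMVC at the Level of Classes

We first separate each view into a signal and a residual, and then reduce Eq. (1) to a problem about $k\times k$ matrices.

### 3.1. Signal and Residual

Let $Z$ be the true label matrix. Class $c$ has size $n_c=\pi_cn>0$. The error of a labeling is $\mathrm{err}(Y)=\min_\Pi\|Y-Z\Pi\|_F^2/(2n)$, where $\Pi$ ranges over permutation matrices, and $\mathrm{ACC}=1-\mathrm{err}$.

Put $d=(\sqrt{\pi_c})_{c\le k}$, $D=\mathrm{diag}(d)$ and $U=Z(Z^\top Z)^{-1/2}$. Define

$$B_p=H_p^\top U,\qquad E_p=(I-UU^\top)H_p,\qquad \eta^2=\Big\|\frac1m\sum\nolimits_pE_pE_p^\top\Big\|.$$

The singular values of $B_p$ are the uncentered canonical correlations between view $p$ and the classes. The number $\eta$ measures how much of the residual the views share.

A nonzero matrix $B$ is **$\kappa$-conditioned** if one of the following holds:

- *Full rank:* $\|Bx\|\ge\|B\|\|x\|/\kappa$ for all $x$.
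- *Centered:* $Bd=0$, and the same inequality holds for all $x\perp d$.

A view is $\kappa$-conditioned if $B_p$ is. The second case allows for centered kernels, where $H_p^\top\mathbf 1=0$ forces $B_pd=0$. A view is **hard** if $H_p=Y_p(Y_p^\top Y_p)^{-1/2}$ for a label matrix $Y_p$ without empty clusters.

A **many-view sequence** is a sequence of instances in which $k$ is fixed, $\eta\to0$, and both $\pi_{\min}$ and $\Phi(Z)$ are bounded away from zero.

### 3.2. Reduction to Merging Classes

For a labeling $Y$, let $N(Y)=(Z^\top Z)^{-1}Z^\top Y$. This matrix is row-stochastic, and $N_{cj}$ is the fraction of class $c$ placed in cluster $j$. Define

$$f_B(N)=\|BDN\|_*,\qquad F(N)=\Big(\frac1{mk}\sum\nolimits_pf_{B_p}(N)^2\Big)^{1/2}.$$

A row-stochastic matrix $M$ with entries in $\{0,1\}$ is a **merge matrix**. It keeps each class whole and defines a partition $\mathcal P$ of $\{1,\dots,k\}$ into groups. We also write $f_B(\mathcal P)$ for $f_B(M)$.

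**Lemma 1.** *For every merge matrix, $\Phi(ZM)=F(M)$. For every labeling,*
$$|\Phi(Y)-F(N(Y))|\le\eta\min\{1,\sqrt{2\,\mathrm{err}(Y)}\}.$$

**Lemma 2.** *Consider a many-view sequence whose views are all $\kappa$-conditioned for a fixed $\kappa$, or all hard. Pass to a subsequence along which $D$, $N(\hat Y)$ and the empirical distribution of the $B_p$ converge, the last to $\mu$. Then the limit of $N(\hat Y)$ is a merge matrix. With the limiting $D$, it maximizes $\int f_B(N)^2\,d\mu(B)$ over all row-stochastic $N$.*

We call the partitions obtained in this way **limit partitions**. By compactness, they describe all limit points of $N(\hat Y)$.

### 3.3. Discussion

**Independent Views.** Conditional independence makes $\eta$ small.

**Lemma 3.** *Given $Z$, suppose that the matrices $H_pH_p^\top$ are pairwise independent, and that the law of each is invariant under permutations of samples within classes. If $n_{\min}=\min_cn_c\ge2$, then*
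$$\mathbb E\,\eta^2\le\frac1m+\frac{k}{\sqrt{n_{\min}-1}}.$$

This covers any base algorithm that ignores sample order, run on conditionally independent views of i.i.d. samples. Our limit statements transfer to such models, in probability, by passing to almost surely convergent subsequences.

**Prescribed Signals.** Any $B$ with $\|B\|\le1$ can be the signal of every view. For $n\ge(m+1)k$, take

$$H_p=UB^\top+V_p(I-BB^\top)^{1/2}, \tag{2}$$

where $[U,V_1,\dots,V_m]$ has orthonormal columns. Then $H_p^\top H_p=I$, $B_p=B$ and $\eta^2\le1/m$.

**Two Classes.** Let $[u,v]=B\,\mathrm{diag}(x,y)$, where $x,y>0$ and $B$ has two columns. Let $\tau_1\ge\tau_2$ be the singular values of $B$. We have $\|[u,v]\|_*^2=\|u\|^2+\|v\|^2+2xy\tau_1\tau_2$, and the off-diagonal entry of $B^\top B$ is at most $(\tau_1^2-\tau_2^2)/2$. Hence

$$\|[u,v]\|_*^2-\|u+v\|^2\ \ge\ xy\,\big(\tau_2-(\sqrt2-1)\tau_1\big)\big(\tau_2+(\sqrt2+1)\tau_1\big). \tag{3}$$

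Equality holds for

$$B=\frac12\begin{pmatrix}\tau_1+\tau_2&\tau_1-\tau_2\\ \tau_1-\tau_2&\tau_1+\tau_2\end{pmatrix}. \tag{4}$$

Geometrically, merging wins exactly when $u$ and $v$ are less than $45^\circ$ apart. With more classes, the nuclear norm couples all the columns, so this calculation alone is not enough.

## 4. The Theoretical Results

The following lemma removes the coupling. For a set $G$ of classes, let $d_G$ and $D_G$ be the restrictions of $d$ and $D$ to $G$.

**Lemma 4 (Localization).** *Let $B$ be $\kappa$-conditioned with $\|B\|=\sigma$. Let $G$ be a group of $s\ge2$ classes in a partition $\mathcal P$. There is an $s\times s$ matrix $\tilde B$, with all singular values in $[\sigma/\kappa,\sigma]$, that has the following property. If $\mathcal P'$ is obtained by subdividing $G$, and $L$ is the indicator matrix of the subdivision, then*
$$f_B(\mathcal P')-f_B(\mathcal P)\ \ge\ \|\tilde BD_GL\|_*-\|\tilde Bd_G\|.$$

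It leads to our main result.

**Theorem 1.** *(a) Suppose that all views are $\kappa$-conditioned with $\kappa<1+\sqrt2$, and put $\delta=1/\kappa-(\sqrt2-1)$. Every $Y$ with $\Phi(Y)\ge\Phi(Z)$, and in particular $\hat Y$, satisfies*

$$\mathrm{err}(Y)\le\frac{128\,k\,\pi_{\max}^2}{\pi_{\min}}\cdot\frac{\eta^2}{\delta^2\,\Phi(Z)^2}. \tag{5}$$

*(b) Fix any $k\ge2$, any positive limiting class proportions, and any $1\ge\sigma_1\ge\dots\ge\sigma_k>0$ with $\sigma_1/\sigma_k>1+\sqrt2$. There is a many-view sequence in which every $B_p$ has these singular values and $\liminf\mathrm{err}(\hat Y)\ge\pi_{\min}$.*

Proofs not given in the text are in the appendix. With equal classes the first factor in Eq. (5) is $128$, whatever the value of $k$. Part (b) is a worst-case statement: a particular instance above the threshold may still be recovered.

The next theorem describes how much can be lost above the threshold.

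**Theorem 2.** *Consider a many-view sequence of $\kappa$-conditioned views, and a group of $s\ge2$ classes in a limit partition.*

*(a) If the classes have equal sizes, then $s\le(\kappa-1)^2$.*

*(b) For arbitrary class sizes, $s<\kappa^2+2$.*

*(c) Conversely, let $s\ge2$, let $\kappa>1+\sqrt s$, and let $s$ divide $k$. There is a many-view sequence of hard $\kappa$-conditioned views, with equal classes, whose only limit partition consists of groups of size $s$.*

Thus, for equal classes and $1+\sqrt s<\kappa<1+\sqrt{s+1}$, the worst limiting accuracy over all $k$ is exactly $1/s$. For arbitrary class sizes it is $(1+o(1))/\kappa^2$ as $\kappa\to\infty$.

The failure also affects the alternating algorithm, even with a perfect initialization.

**Proposition 1.** *Let $k=2$, and let every $B_p$ equal the matrix (4), with $\kappa=\tau_1/\tau_2>1+\sqrt2$. Fix class proportions such that*
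$$\sqrt{\pi_2/\pi_1}<\frac{\kappa^2-2\kappa-1}{\kappa^2+1}.$$
*Start the algorithm of Liu et al. (2021) with $C$, $\{W_p\}$ and $\beta$ optimal for the true labels. As $\eta\to0$, its first label update puts all but an $O(\eta^2)$ fraction of the samples in one cluster. The error of all later iterates stays bounded away from zero.*

The two pass method has no such threshold.

**Theorem 3.** *Suppose that all views are $\kappa$-conditioned, for any finite $\kappa$. Let $H^\top H=I_k$ and $\Psi(H)\ge\Psi(U)$. If some view is centered, assume also that $\mathbf 1$ lies in the range of $H$. If the k-means cost of $Y$ on the rows of $H$ is at most that of $Z$, then*
$$\mathrm{err}(Y)\le32\,(k\pi_{\max})^2\,\frac{\kappa^2\eta^2}{\Phi(Z)^2}.$$

**Removing the Limit.** Replace $C^\top C=I$ in Eq. (1) by $C^\top Y^\top YC=I$. The problem becomes the maximization of $\Psi(Y(Y^\top Y)^{-1/2})$, which uses a scaled label matrix as in Chen et al. (2017). At a maximizer, $H=Y(Y^\top Y)^{-1/2}$ satisfies $\Psi(H)\ge\Psi(U)$ and has $\mathbf 1$ in its range, and $Y$ has zero k-means cost. So Theorem 3 applies to this one pass objective. The price is that the objective is no longer linear in $Y$.

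**Centering.** Centering does not improve the constant uniformly in $k$. Take an even $k\ge4$, equal classes arranged in pairs, and $B=P_1+P_2/\kappa$. Here $P_1$ projects onto the zero-sum vectors that are constant on pairs, and $P_2$ onto the vectors that sum to zero on each pair. For the matrix $M$ that merges the pairs,

$$\|B\|_*=\frac k2-1+\frac k{2\kappa},\qquad \|BM\|_*=\sqrt2\Big(\frac k2-1\Big).$$

Merging therefore beats the truth when $\kappa>(1+\sqrt2)k/(k-2)$.

## 5. Results on Hard Base Partitions

For hard views, the thresholds can be expressed through the quality of the base clusterings.

### 5.1. Precision and Recall

**Corollary 1.** *Suppose that each view is hard and, after relabeling its clusters, has precision and recall at least $a>1/\sqrt2$ on every class. Then*
$$\mathrm{err}(\hat Y)\le64\Big(\frac{\pi_{\max}}{\pi_{\min}}\Big)^2\frac{\eta^2}{(a-1/\sqrt2)^2}.$$

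*Proof.* Fix a view. Let $n_{jc}$ count the samples in its cluster $j$ and in class $c$, and put $n'_j=\sum_cn_{jc}$. Then $(B_p)_{jc}=n_{jc}/\sqrt{n'_jn_c}$, so the diagonal entries are at least $a$. For unit vectors $x,y$, Cauchy–Schwarz gives

$$\Big|\sum_{j\ne c}(B_p)_{jc}x_jy_c\Big|^2\le\sum_{j\ne c}\frac{n_{jc}x_j^2}{n'_j}\,\sum_{j\ne c}\frac{n_{jc}y_c^2}{n_c}\le(1-a)^2.$$

Hence the singular values of $B_p$ lie in $[2a-1,1]$. Also, $\Phi(Z)\ge\min_p\mathrm{Tr}(B_pD)/\sqrt k\ge a\sqrt{k\pi_{\min}}$. Apply Eq. (5) with $\delta=2a-\sqrt2$ and $a^2>1/2$. ∎

The case $k=2$ of Theorem 4 below shows that $1/\sqrt2$ cannot be lowered.

### 5.2. Uniform Noise

Suppose that the classes are equal and that each base partition has equal clusters. Then $B_p$ is the doubly stochastic confusion matrix of view $p$.

Every rational doubly stochastic $T$ is the common confusion matrix of a many-view sequence. To construct one, give the label vector $(j_1,\dots,j_m)$ frequency $\prod_pT_{j_pc}$ within class $c$. Then $E_p^\top E_q=0$ for $p\ne q$, so $\eta^2\le1/m$.

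Let $T_{k,a}$ have diagonal entries $a$ and off-diagonal entries $(1-a)/(k-1)$.

**Theorem 4.** *Consider a many-view sequence with equal classes and $B_p=T_{k,a}$ for all $p$. If $a>1/\sqrt k$, then $\mathrm{err}(\hat Y)\to0$. If $1/k<a<1/\sqrt k$, then one cluster of $\hat Y$ contains a $1-o(1)$ fraction of the samples.*

Table 1 collects the thresholds. Its last column follows from Theorem 3.

*Table 1. Conditions that guarantee recovery along many-view sequences. Each one pass constant is sharp.*

| Assumption on every view | One pass | Two pass |
|---|---|---|
| Full rank, $\kappa$-conditioned | $\kappa<1+\sqrt2$ | $\kappa<\infty$ |
| Hard, precision and recall at least $a$ | $a>1/\sqrt2$ | $a>1/2$ |
| Uniform noise of accuracy $a$, equal classes | $a>1/\sqrt k$ | $a>1/k$ |

**A Small Example.** The bias is visible with few views. Take the product construction with $T_{2,0.6}$ and $m=5$. Each view agrees with the majority vote on a fraction $0.088+0.8\cdot0.336+0.6\cdot0.576=0.7024$ of the samples. So $\Phi$ equals $0.6$ at the truth, $0.7024$ at the majority vote, and $1/\sqrt2\approx0.7071$ at the single cluster.

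### 5.3. The Worst Accuracy of the Consensus

Let $g$ be the piecewise linear function through the points $(1/\sqrt s,1/s)$, $s=1,2,\dots$. It is increasing and convex, and $a^2\le g(a)<a$ for $0<a<1$.

**Theorem 5.** *Suppose that the classes are equal, and that each view is hard, has equal clusters, and has overall accuracy at least $a\in(0,1)$.*

*(a) Along every many-view sequence, $\liminf\mathrm{ACC}(\hat Y)\ge g(a)$.*

*(b) For every $\varepsilon>0$ there are a $k$ and such a sequence with $\lim\mathrm{ACC}(\hat Y)\le g(a)+\varepsilon$. On this sequence the accuracy of the exactly solved two pass method tends to one.*

## 6. Conclusion

Orthonormal centroids give OP-LFMVC a resolution limit. When the errors of the views average out, condition numbers below $1+\sqrt2$ guarantee recovery, and no larger constant does. Above this value the optimum can merge classes that the two pass method separates. Normalizing the labels removes the limit.

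Except for Proposition 1, the results concern objective values and optimizers, and we make no claim about finding them efficiently. We also do not evaluate the benchmarks of Liu et al. (2021), where $\eta$ need not be small. The exact threshold for centered views at each fixed $k$, and the exact form of Theorem 2(b), remain open.

## Appendix

### A. Proofs for Section 3

**Proof of Lemma 1.** We have $H_p^\top Y=\sqrt n\,B_pDN(Y)+E_p^\top Y$ and $E_p^\top Z=0$. This gives the first claim. For any $X\in\mathbb R^{n\times k}$,

$$\frac1{mk}\sum_p\|E_p^\top X\|_*^2\le\frac1m\sum_p\|E_p^\top X\|_F^2\le\eta^2\|X\|_F^2. \tag{6}$$

The second claim follows from the triangle inequality and Eq. (6), applied with $X=Y$ and with $X=Y-Z\Pi$. ∎

**Proof of Lemma 2.** The functions $F^2$ are uniformly Lipschitz on row-stochastic matrices. They therefore converge uniformly to $F_\mu^2=\frac1k\int f_B^2\,d\mu$. By Lemma 1, $F(M)\le F(N(\hat Y))+\eta$ for every merge matrix $M$. The function $F_\mu$ is convex and the merge matrices are the vertices of its domain. Hence the limit $N$ is a maximizer.

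In the $\kappa$-conditioned case, every nonzero $B$ in the support of $\mu$ is $\kappa$-conditioned, and so has no zero column. These matrices have positive measure, since $F_\mu(I)=\lim\Phi(Z)>0$. In the hard case, $\mathbf 1$ lies in the range of $H_p$. This gives $\|B_pe_c\|\ge d_c$, so again no column vanishes.

Suppose that $N_{cj},N_{cl}>0$ with $j\ne l$. Then $N+te_c(e_j-e_l)^\top$ is feasible on some interval $|t|\le\varepsilon$. Put $A=BDN$ and $X=d_cBe_c(e_j-e_l)^\top$. The convex function $\int\|A+tX\|_*^2\,d\mu$ has an interior maximum, so it is constant. Hence $\|A+tX\|_*^2$ is affine in $t$ for almost every $B$. Its square root is convex, so it must be constant.

Choose an orthogonal $R$ with $\mathrm{Tr}(R^\top A)=\|A\|_*$. Then

$$\|A\|_*+t\,\mathrm{Tr}(R^\top X)\le\|A+tX\|_*=\|A\|_*\qquad(|t|\le\varepsilon).$$

Thus $\mathrm{Tr}(R^\top X)=0$ and equality holds throughout. A matrix whose trace equals its nuclear norm is symmetric positive semidefinite. So $R^\top(A+tX)$ is symmetric for all these $t$, and $R^\top X$ is symmetric. It also has rank at most one and trace zero, so it vanishes. This gives $Be_c=0$ almost everywhere, a contradiction. ∎

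**Proof of Lemma 3.** The matrix $S_p=E_pE_p^\top$ has norm at most one and trace at most $k$. Its expectation is invariant under permutations within classes and annihilates $Z$. It is therefore block diagonal, with blocks $\lambda_c(I-\mathbf 1\mathbf 1^\top/n_c)$. The trace bound gives $\|\mathbb ES_p\|\le k/(n_{\min}-1)$. By independence, $\mathbb E\,\mathrm{Tr}(S_pS_q)\le k^2/(n_{\min}-1)$ for $p\ne q$.

Now $m\eta^2$ is the norm of the block matrix $(E_p^\top E_q)_{p,q}$. Bounding its off-diagonal part by the Frobenius norm gives $m\eta^2\le1+(\sum_{p\ne q}\mathrm{Tr}(S_pS_q))^{1/2}$. Apply Jensen's inequality. ∎

### B. Proof of Lemma 4

We regard $d_S$ as a vector in $\mathbb R^k$, padded with zeros, whenever it is multiplied by a matrix with $k$ columns.

In the full rank case put $\nu=0$. In the centered case let $\nu$ be a unit vector orthogonal to the range of $B$. In both cases, $\hat B=B+\sigma\nu d^\top$ has all its singular values in $[\sigma/\kappa,\sigma]$.

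Let $J$ be the matrix whose orthonormal columns are $e_c$ for $c\in G$, followed by $d_S/\|d_S\|$ for the other groups $S\in\mathcal P$. Define

$$V=\mathrm{span}\{\hat Bd_S:S\in\mathcal P\}\ \subset\ V'=\mathrm{range}(\hat BJ).$$

Their dimensions are $|\mathcal P|$ and $|\mathcal P|+s-1$. In the centered case $\hat Bd=\sigma\nu$. So in both cases $V$ contains $\nu$ and every $Bd_S$, and neither space depends on the sign of $\nu$.

By the polar decomposition, $V$ has an orthonormal basis $(w_S)_{S\in\mathcal P}$ such that

$$f_B(\mathcal P)=\sum\nolimits_S\langle w_S,Bd_S\rangle,$$

with every term nonnegative. Choose the sign of $\nu$ so that $\lambda_0=\sigma\langle w_G,\nu\rangle\ge0$.

Let the columns of $Q\in\mathbb R^{k\times s}$ be $w_G$, followed by an orthonormal basis of $V'\cap V^\perp$. Write the columns of $Q^\top B$ indexed by $G$ as $\binom{y^\top}{X}$. Then $Xd_G=0$, $y^\top d_G=\langle w_G,Bd_G\rangle\ge0$, and for some vector $z$,

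$$Q^\top\hat BJ=\begin{pmatrix}(y+\lambda_0d_G)^\top&z^\top\\ X&0\end{pmatrix}.$$

The $s$ singular values of this matrix lie in $[\sigma/\kappa,\sigma]$, because the range of $Q$ is contained in that of $\hat BJ$.

Choose $\lambda\ge\lambda_0$ with $\|y+\lambda d_G\|^2=\|y+\lambda_0d_G\|^2+\|z\|^2$, and put

$$\tilde B=\begin{pmatrix}(y+\lambda d_G)^\top\\ X\end{pmatrix}.$$

Since $Xd_G=0$, the rows of $\tilde B$ and of $Q^\top\hat BJ$ have the same Gram matrix. So $\tilde B$ has the required singular values.

To bound $f_B(\mathcal P')$ from below, test its columns against orthonormal vectors. Keep $w_S$ for $S\ne G$, and use the best orthonormal vectors in the range of $Q$ for the parts of $G$. This gives

$$f_B(\mathcal P')-f_B(\mathcal P)\ \ge\ \Big\|\binom{y^\top}{X}D_GL\Big\|_*-y^\top d_G\ \ge\ \|\tilde BD_GL\|_*-\lambda\|d_G^\top D_GL\|-y^\top d_G.$$

The entries of $d_G^\top D_GL$ are nonnegative and sum to $\|d_G\|^2$, so its norm is at most $\|d_G\|^2$. Finally, $y^\top d_G+\lambda\|d_G\|^2=\|\tilde Bd_G\|$. ∎

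### C. Proof of Theorem 1

We first relate the error of a labeling to the number of empty clusters in a random merge.

**Lemma 5.** *Let $N=N(Y)$ and $u_j=\max_cN_{cj}$. Draw a merge matrix $M$ by sending each class $c$, independently, to cluster $j$ with probability $N_{cj}$. Let $z(M)$ count its zero columns. Then*
$$\mathrm{err}(Y)/\pi_{\max}\ \le\ 2\sum\nolimits_j\min\{1-u_j,\tfrac12\}\ \le\ 4\,\mathbb Ez(M).$$

*Proof.* The columns with $u_j>1/2$ attain their maxima in distinct rows. Extend this matching to a permutation. Each matched class contributes at most $\pi_{\max}(1-u_j)$ to the error, and each remaining class at most $\pi_{\max}$. This proves the first inequality.

Let $s_j$ be the column sums of $M$. They add up to $k$, so $z(M)=\frac12\sum_j|s_j-1|$. It suffices to prove that $\Pr(s_j=1)\le\max\{u_j,1/2\}$. If $u_j\ge1/2$, condition on all rows except one attaining $u_j$. The conditional probability is $u_j$, $1-u_j$ or $0$. If $u_j<1/2$, then

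$$\Pr(s_j=1)\le\Pr(s_j\text{ is odd})=\tfrac12\Big(1-\prod\nolimits_c(1-2N_{cj})\Big)\le\tfrac12.\qquad∎$$

**Part (a).** Fix a view, and write $B=B_p$ and $\sigma=\|B\|$. Split a group into two parts of masses $x^2$ and $y^2$. In Lemma 4 we then have $\tilde BD_GL=[u,v]=B'\mathrm{diag}(x,y)$, where $B'$ is $\tilde B$ times a matrix with two orthonormal columns. The singular values $\tau_1\ge\tau_2$ of $B'$ lie in $[\sigma/\kappa,\sigma]$, and $u+v=\tilde Bd_G$.

The right side of Eq. (3) is at least $xy\cdot\sigma\delta\cdot2\tau_1$. Also, $\|[u,v]\|_*+\|u+v\|\le2\tau_1(x+y)$. The split therefore increases $f_B$ by at least

$$\sigma\delta\,\frac{xy}{x+y}\ge\tfrac12\sigma\delta\sqrt{\pi_{\min}}.$$

A merge matrix $M$ becomes a permutation after $z(M)$ such splits. Convexity and Lemma 5 now give

$$f_B(N)\le\mathbb Ef_B(M)\le f_B(I)-\frac{\sigma\delta\sqrt{\pi_{\min}}}{8\pi_{\max}}\,\mathrm{err}(Y).$$

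Since $f_B(I)\le\sigma\sqrt k$, this is at most $f_B(I)(1-\gamma\,\mathrm{err}(Y))$, where $\gamma=\delta\sqrt{\pi_{\min}}/(8\sqrt k\,\pi_{\max})$. The factor is the same for every view. By Lemma 1,

$$\Phi(Z)\le\Phi(Y)\le\Phi(Z)\big(1-\gamma\,\mathrm{err}(Y)\big)+\eta\sqrt{2\,\mathrm{err}(Y)}.$$

Rearranging gives Eq. (5).

**Part (b).** Let $B$ be the direct sum of the matrix (4), with $(\tau_1,\tau_2)=(\sigma_1,\sigma_k)$, and $\mathrm{diag}(\sigma_2,\dots,\sigma_{k-1})$. Use the views in Eq. (2). For the first block, Eq. (3) is an equality with a negative right side. So merging classes 1 and 2 strictly increases $f_B$. By Lemma 2, every limit partition merges at least two classes, and one of them is then entirely misclassified. ∎

### D. Proof of Theorem 2(a) and (b)

Let $G$ be the given group in a limit partition $\mathcal P$. Apply Lemma 4 to each nonzero $B$ in the support of $\mu$.

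**Part (a).** Split $G$ into single classes. Let $\tau_1\ge\dots\ge\tau_s$ be the singular values of $\tilde B$. Since $D=I/\sqrt k$, the gain in $\sqrt k\,f_B$ is at least

$$\|\tilde B\|_*-\|\tilde B\mathbf 1\|\ge\tau_1+(s-1)\tau_s-\sqrt s\,\tau_1=(\sqrt s-1)\big((1+\sqrt s)\tau_s-\tau_1\big).$$

If $\kappa<1+\sqrt s$, this is positive for every such $B$, which contradicts Lemma 2.

**Part (b).** Let $\mathcal P_c$ split off the single class $c\in G$. As in Appendix B, write $\tilde B=\binom{\tilde y^\top}{X}$, where $\tilde Bd_G=\|\tilde Bd_G\|e_1$. Test the column of class $c$ against a unit vector orthogonal to $e_1$ and parallel to $(0,Xe_c)$. Test the other column against $e_1$. This yields

$$f_B(\mathcal P_c)-f_B(\mathcal P)\ge d_c\big(\|Xe_c\|-\tilde y_c\big).$$

Consequently,

$$\sum_{c\in G}\frac{f_B(\mathcal P_c)-f_B(\mathcal P)}{d_c}\ge\|X\|_*-\sqrt s\,\|\tilde y\|\ge\sigma\Big(\frac{s-1}\kappa-\sqrt s\Big).$$

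The last quantity is positive if $s\ge\kappa^2+2$. In that case draw $c$ with probability proportional to $1/d_c$. By Jensen's inequality, $\mathbb E_cf_B(\mathcal P_c)^2>f_B(\mathcal P)^2$. The law of $c$ does not depend on $B$, so integrating over $\mu$ contradicts Lemma 2. ∎

Part (c) is proved in Appendix G.

### E. Proof of Proposition 1

Let $A=BD$ have polar decomposition $A=RS$. At the true labels, $W_pC^\top=R$ and $\beta_p=1/\sqrt m$. The label update takes the largest entry in each row of

$$\frac1m\sum_pH_pR=UD^{-1}S+\bar ER,\qquad \bar E=\frac1m\sum_pE_p,\qquad \|\bar E\|_F^2\le2\eta^2.$$

For $2\times2$ matrices, $S$ is a positive multiple of $A^\top A+|\det A|\,I$. Hence $S_{21}-S_{22}$ has the sign of

$$d_1(\tau_1^2-\tau_2^2-2\tau_1\tau_2)-d_2(\tau_1^2+\tau_2^2),$$

which is positive by assumption. Also $S_{11}>S_{12}$, since $d_1>d_2$. Every row of $UD^{-1}S$ thus favors cluster 1 by at least $c_0/\sqrt n$, for a constant $c_0>0$. The term $\bar ER$ can overturn only $O(n\eta^2)$ rows.

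We have $|\Phi(Y)-\Phi(Y')|\le\|Y-Y'\|_F/\sqrt n$ for all labelings. So the score of the new labeling tends to that of the single cluster. By the equality case of Eq. (3), this exceeds $\Phi(Z)$ by a positive constant. The algorithm never decreases $\Phi$, and $\Phi(Y)-\Phi(Z)\le\sqrt{2\,\mathrm{err}(Y)}$. This proves the last claim. ∎

### F. Proof of Theorem 3

Let $O=U^\top H$ have singular values $\cos\theta_i$, and define $t\ge0$ by

$$kt^2=\sum\nolimits_i\sin^2\theta_i=\|(I-UU^\top)H\|_F^2=\|(I-HH^\top)U\|_F^2.$$

For a full rank view, combine the standard inequality $\|BO\|_*\le\sum_i\sigma_i(B)\sigma_i(O)$ with $1-\cos\theta\ge\frac12\sin^2\theta$. This gives

$$\|B_pO\|_*\le\|B_p\|_*-\frac{\|B_p\|}{\kappa}\cdot\frac{kt^2}2\le\|B_p\|_*\Big(1-\frac{t^2}{2\kappa}\Big).$$

For a centered view, the assumption on $H$ gives $OO^\top d=d$. So $(I-dd^\top)O$ has the singular values of $O$, with one value $1$ replaced by $0$. Since $B_pO=B_p(I-dd^\top)O$, the same bound holds.

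Now $H_p^\top H=B_pO+E_p^\top(I-UU^\top)H$. By Eq. (6),

$$\Psi(U)\le\Psi(H)\le\Psi(U)\Big(1-\frac{t^2}{2\kappa}\Big)+\eta t,$$

so $t\le2\kappa\eta/\Psi(U)$.

The rest is a standard k-means argument (compare Meilă, 2012; Lei & Rinaldo, 2015). Let $P$ project onto the range of $Y$. The assumption on the cost says that $\|(I-P)H\|_F\le\sqrt k\,t$. Writing $U=HH^\top U+(I-HH^\top)U$ gives $\|(I-P)U\|_F\le2\sqrt k\,t$.

A nonempty cluster $j$ contributes to $\|PU\|_F^2$ a weighted average of the numbers $N_{cj}$, which is at most $u_j$. Hence $\sum_j(1-u_j)\le4kt^2$, and Lemma 5 gives $\mathrm{err}(Y)\le8k\pi_{\max}t^2$. Finally, $\Phi(Z)^2\le k\pi_{\max}\Psi(U)^2$. ∎

### G. Proofs of Theorems 4, 2(c) and 5

**Proof of Theorem 4.** Write $T=T_{k,a}=\rho I+(1-\rho)\mathbf 1\mathbf 1^\top/k$, where $\rho=(ka-1)/(k-1)\in(0,1]$. Let $M$ be a merge matrix with column sums $s_j$, and put

$$t=\sum\nolimits_j(s_j-\sqrt{s_j})\in[0,\,k-\sqrt k].$$

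The value $t=0$ occurs only for permutations, and $t=k-\sqrt k$ only for a single group. Each $s_j-\sqrt{s_j}$ is nonnegative, so the triangle inequality gives $(\sum_js_j^2)^{1/2}\le\sqrt k+t$. Therefore

$$\|TM\|_*\le\rho\sum_j\sqrt{s_j}+\frac{1-\rho}{\sqrt k}\Big(\sum_js_j^2\Big)^{1/2}\le\rho(k-t)+(1-\rho)\Big(1+\frac t{\sqrt k}\Big).$$

The right side is affine in $t$. It equals $ka$ at $t=0$ and $\sqrt k$ at $t=k-\sqrt k$, and both values are attained. So the unique optimal partition is the truth if $ka>\sqrt k$, and the single group if $ka<\sqrt k$. Apply Lemma 2. ∎

**Block Noise.** Let $T$ be a direct sum of blocks $T_i$ of sizes $b_i$. A block of size one equals $1$. Every other block is $T_{b_i,a_i}$, for a rational $a_i\in(1/b_i,1/\sqrt{b_i})$. Let $M_i$ be the corresponding blocks of rows of a merge matrix $M$. By the preceding proof,

$$\|TM\|_*\le\sum\nolimits_i\|T_iM_i\|_*\le\sum\nolimits_i\sqrt{b_i}.$$

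Equality requires each block to lie within one group. If this holds and two blocks share a group, then $\|TM\|_*\le\|M\|_*<\sum_i\sqrt{b_i}$. For the partition into blocks, $TM=M$ and equality holds. So the partition into blocks is the only limit partition of the product construction in Section 5.2.

**Proof of Theorem 2(c).** Take blocks of size $s$ with a rational $\rho\in[1/\kappa,\,1/(1+\sqrt s))$. Their condition number is $1/\rho\le\kappa$. Their accuracy is $(1+(s-1)\rho)/s<1/\sqrt s$. The block noise argument applies. ∎

**Proof of Theorem 5.** For (a), the nuclear norm of $B_p$ is at least its trace after any relabeling, so $F(I)\ge a$. Let $M$ represent a limit partition, with group sizes $s_j\ge1$. Since $\|B_p\|\le1$, Lemma 2 gives

$$a\le\frac{\|M\|_*}k=\sum_j\frac{s_j}k\cdot\frac1{\sqrt{s_j}}.$$

The accuracy of $M$ is the number of groups divided by $k$, which equals $\sum_j\frac{s_j}k\,g(1/\sqrt{s_j})$. As $g$ is convex and increasing, this is at least $g(a)$.

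For (b), choose $a'\in(a,1)$ with $g(a')\le g(a)+\varepsilon$, of the form

$$a'=\frac\lambda{\sqrt s}+\frac{1-\lambda}{\sqrt{s+1}},\qquad\lambda\in[0,1]\cap\mathbb Q.$$

Choose $k$ so that a fraction $\lambda$ of the classes can be arranged in blocks of size $s$, and the rest in blocks of size $s+1$. Use block noise, with each $a_i$ so close to $1/\sqrt{b_i}$ that the overall accuracy is at least $a$. Then

$$\mathrm{ACC}(\hat Y)\to\frac\lambda s+\frac{1-\lambda}{s+1}=g(a').$$

The matrix $T$ is fixed and nonsingular, so Theorem 3 shows that the two pass error tends to zero. ∎
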